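# SHARP L²-ERROR ORDERS FOR THE STATE IN ELLIPTIC OPTIMIZATION PROBLEMS WITH POINTWISE STATE BOUNDS OF SOBOLEV REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the linear-quadratic control of Poisson's equation on a convex polygon or polyhedron, with pointwise state bounds in $H^2$, discretized by linear elements on quasi-uniform meshes. Neitzel and Wollner proved that the state converges in $L^2$ with order $4-d$, up to logarithms, if the Lagrange multipliers vanish. We show that otherwise the worst-case error over any sufficiently small neighborhood of the bounds is exactly of order $h^{1/2}|\ln h|^{-1/4}$ for $d=2$ and $h^{1/3}$ for $d=3$. Any prescribed faster rate fails for generic bounds with nonzero multiplier. The loss comes from discretizing the constraints, and we determine the exact order of this error component for bounds in $W^{2,p}$, $2\le p<\infty$. The worst-case lower bound holds for every method that evaluates the bounds at $O(h^{-d})$ points fixed in advance. For linear elements it also holds with constant bounds and a source term in $L^p$.

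## 1. Introduction

This paper determines how fast finite element states converge in a state-constrained elliptic control problem whose bounds have two weak derivatives. For the optimal control in $d=2,3$ dimensions, the order $2-d/2-\epsilon$ was obtained in [8, 15] and improved to $h|\ln h|$ in [5]. Such results need bounds whose nodal interpolants are sufficiently accurate in the maximum norm. A typical hypothesis is $H^3\cap W^{2,\infty}$, as in the survey [1], which lists higher order convergence of the state in weaker norms as an open problem.

Duality gives better estimates for the state when there are finitely many equality constraints [12]. Neitzel and Wollner [16] extended this to finitely many inequality constraints. They also treated constraints in the whole domain, with bounds in $H^2(\Omega)$, provided that the multipliers vanish. In both cases they obtain the rate $h^{4-d}(|\ln h|+1)^{7-2d}$. We ask what remains of this rate, in their class of bounds, when the multipliers do not vanish.

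Let $\Omega\subset\mathbb R^d$ be a bounded convex polygon or polyhedron, $u^d\in L^2(\Omega)$, and $\alpha>0$. The model problem is

$$
(\mathbb P)\qquad \min\ \tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad -\Delta u=q,\quad u|_{\partial\Omega}=0,\quad u^-\le u\le u^+\ \text{ in }\overline\Omega .
$$

As in [16], Problem $(\mathbb P^N)$ imposes the bounds only at the $N$ vertices of a mesh, and Problem $(\mathbb P_h)$ also discretizes the state equation by linear elements. The solutions are $(\bar q,\bar u)$, $(\bar q_N,\bar u_N)$, and $(\bar q_h,\bar u_h)$. The duality argument of [16] concerns $\bar u_N-\bar u_h$. Our subject is the other component, $\bar u-\bar u_N$. For plates with $C^2$ obstacles, its analogue is $O(h)$ in $H^2$ by [2].

For $2\le p<\infty$ and $0<h<1$, put

$$
\varepsilon_p(h)=\begin{cases}h^{1-1/p}\,|\ln h|^{-1/(2p)},& d=2,\\ h^{(2p-3)/(2p-1)},& d=3.\end{cases}\tag{1.1}
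$$

Let $u^\pm\in W^{2,p}(\Omega)$ satisfy $u^-<u^+$ in $\overline\Omega$ and $u^-<0<u^+$ on $\partial\Omega$, and let the meshes be quasi-uniform. Theorem 9 shows that

$$\|\bar u-\bar u_N\|\le C\varepsilon_p(h).$$

Theorem 13 gives the matching lower bound in every neighborhood of every such pair of bounds with nonzero multiplier. For $p=2$, the setting of [16], we arrive at the following exact worst-case orders.

| | $d=2$ | $d=3$ |
|---|---|---|
| $\Vert\bar u-\bar u_h\Vert$ | $h^{1/2}\lvert\ln h\rvert^{-1/4}$ | $h^{1/3}$ |
| $\Vert\bar q-\bar q_h\Vert$ | $h^{1/2}$ | $h^{1/4}$ |

These errors are much larger than the interpolation error $h^{2-d/2}$ of the bounds. Shallow dips of the upper bound, hidden between the nodes, attract part of the multiplier over a distance that far exceeds their depth. If many dips are arranged along a hyperplane, the displacements add up to a dipole layer, which is visible in $L^2$. The closest earlier negative result that we know is due to Christof and Meyer [6], who gave counterexamples to second order $L^p$-estimates for the classical obstacle problem.

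Sections 2 to 4 describe the three problems, and Section 5 provides a weighted inequality. Section 6 proves the upper bound by duality, and Section 7 proves the lower bound. Section 8 draws the consequences for $(\mathbb P_h)$.

The results have three limits. The examples use rough data and say nothing about smooth bounds without a source term. They do not cover meshes adapted to the data. Finally, for $d=3$ and $p\ge5/2$ we obtain the exact order of $\bar u-\bar u_N$, but no matching upper bound for $\bar u-\bar u_h$.

## 2. The Continuous Problem $(\mathbb P)$ and its Properties

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $\|\cdot\|_{s,p}$ for the norm of $W^{s,p}(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of measures with continuous functions. The symbol $\simeq$ denotes a two-sided estimate, and $2\le p<\infty$ throughout. We fix $\theta\in C_c^\infty(B_1)$ with $0\le\theta\le1$ and $\theta=1$ on $B_{1/2}$, and set $\theta_{z,r}(x)=\theta((x-z)/r)$.

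The solution operator $S$ of the state equation is an isomorphism from $L^2(\Omega)$ onto $H=H^2(\Omega)\cap H^1_0(\Omega)$. The space $H^2(\Omega)$ is a Banach algebra and embeds into $C^{0,1/2}(\overline\Omega)$. We equip $H$ with the equivalent scalar product

$$a(u,v)=\alpha(\Delta u,\Delta v)+(u,v)$$

and its norm $\|\cdot\|_a$. The unconstrained optimal state $\hat u$ solves $a(\hat u,\cdot)=(u^d,\cdot)$. Up to a constant, twice the cost equals $\Phi(u)=\|u-\hat u\|_a^2$.

For a pair $b=(u^-,u^+)$ of real functions and a closed set $X\subset\overline\Omega$, let

$$\mathcal C(b,X)=\{u\in H:\ u^-\le u\le u^+\text{ on }X\}.$$

If this closed convex set is nonempty, $u(b,X)$ denotes the minimizer of $\Phi$ on it. We omit $X$ when $X=\overline\Omega$. Thus $\bar u=u(b)=P_b\hat u$, where $P_b$ is the projection onto $\mathcal C(b)$ with respect to $a$.

If $u$ and $u'$ minimize $\Phi$ on closed convex sets $\mathcal C\subset\mathcal C'$, the variational inequality for $u'$ gives

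$$\|u-u'\|_a^2\le\Phi(u)-\Phi(u').\tag{2.1}$$

For $\phi\in H$ we write $b+\phi=(u^-+\phi,u^++\phi)$. Then

$$u(b+\phi)=\phi+P_b(\hat u-\phi).\tag{2.2}$$

We call $b$ *admissible* if $u^\pm\in C(\overline\Omega)$, $u^-<u^+$ in $\overline\Omega$, and $u^-<0<u^+$ on $\partial\Omega$. Cutting off and mollifying $(u^-+u^+)/2$ then gives a Slater point $u_\tau\in H$, with $u^-+\tau\le u_\tau\le u^+-\tau$ for some $\tau>0$. Comparison with $u_\tau$ bounds $\|u(b,X)\|_a$ independently of $X$. The optimality conditions are classical [4].

**Theorem 1.** *Let $b$ be admissible. A function $u\in\mathcal C(b,X)$ equals $u(b,X)$ if and only if there are finite measures $\mu^\pm\ge0$, supported in $X\cap\{u=u^\pm\}$, such that*

$$a(u-\hat u,v)+\langle\mu^+-\mu^-,v\rangle=0\qquad\forall v\in H.\tag{2.3}$$

Let $\mathcal U_p$ be the set of admissible pairs in $W^{2,p}(\Omega)^2$. Let $\mathcal U_p^*$ be the subset for which the multipliers of $(\mathbb P)$ do not both vanish, or equivalently $\hat u\notin\mathcal C(b)$. Both sets are nonempty and open.

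The constants in Sections 2 to 6 depend on $b$ only through $\tau$, $u_\tau$, a modulus of continuity, and, where $b\in\mathcal U_p$ is assumed, $\|u^\pm\|_{2,p}$. They are therefore locally uniform on $\mathcal U_p$.

**Lemma 2.** *The map $b\mapsto u(b,X)\in H$ is continuous on admissible pairs with respect to the maximum norm.*

*Proof.* Let $\|b-b'\|_\infty\le\lambda\le\tau/2$, and let $y$ minimize $\Phi$ for the bounds $(u^--\lambda,u^++\lambda)$ on $X$. With $s=2\lambda/\tau$, the function $(1-s)y+su_\tau$ is feasible for both $b$ and $b'$. By convexity of $\Phi$ and (2.1), both minimizers lie within $(s\Phi(u_\tau))^{1/2}$ of $y$. □

The next property is known from the biharmonic obstacle problem [3, 9]. We need it uniformly in $X$.

**Lemma 3.** *Let $b$ be admissible. There are $r_0\in(0,1)$ and $C$, independent of $X$, such that $u=u(b,X)$ has the following property. If $u(x_0)\ge u^+(x_0)$, then $B_{4r_0}(x_0)\subset\Omega$, and $u+C|x|^2$ is convex on $B_{r_0}(x_0)$. If $u(x_0)\le u^-(x_0)$, the same holds for $-u$.*

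*Proof.* By symmetry it suffices to treat the first case. The functions $u(b,X)$ are uniformly Hölder continuous and vanish on $\partial\Omega$. Hence we can choose $r_0$ so that $B_{4r_0}(x_0)\subset\Omega$ and $u>u^-$ on this ball. Testing (2.3) with $\theta_{x_0,4r_0}$ bounds the mass of $\nu=\mu^+|_{B_{2r_0}(x_0)}$.

The fundamental solution of $\Delta^2$ is $\Gamma=|x|^2\ln|x|/(8\pi)$ for $d=2$ and $\Gamma=-|x|/(8\pi)$ for $d=3$. In both cases $C|x|^2-\Gamma$ is convex on $B_4$. The function $y=u+\alpha^{-1}\Gamma*\nu$ is bounded on $B_{2r_0}(x_0)$ and solves $\alpha\Delta^2y=u^d-u$ there. Interior regularity bounds it in $H^4(B_{r_0}(x_0))$, and hence in $C^2$. The claim follows from $u=y-\alpha^{-1}\Gamma*\nu$. □

## 3. The Problem $(\mathbb P^N)$ with Nodal Constraints and its Properties

Let $\mathcal T_h$ be a conforming, shape regular, quasi-uniform family of meshes of $\Omega$, consisting of closed simplices with maximal diameter $h$. Let $X_h$ be the set of vertices and $\mathcal I_h$ the nodal interpolation. Then $\bar u_N=u(b,X_h)$ and $\bar q_N=-\Delta\bar u_N$. We measure the violation of the bounds on an element $T$ by

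$$\beta_T=\max_T\,\max\{\bar u_N-u^+,\ u^--\bar u_N,\ 0\}.$$

**Lemma 4.** *Let $b\in\mathcal U_p$ and $h<r_0$. Every element with $\beta_T>0$ has distance at least $r_0$ from $\partial\Omega$, and*

$$\sum_{T\in\mathcal T_h}\beta_T^p\le Ch^{2p-d}.$$

*Proof.* The first claim follows from Lemma 3. If $\bar u_N>u^+$ somewhere in $T$, then $\bar u_N+C|x|^2$ is convex on $T$. Consequently

$$\bar u_N\le\mathcal I_h\bar u_N+Ch^2\le\mathcal I_hu^++Ch^2\quad\text{on }T.$$

The lower bound is treated in the same way. The standard interpolation estimate gives

$$\beta_T\le Ch^2+Ch^{2-d/p}\big(|u^+|_{W^{2,p}(T)}+|u^-|_{W^{2,p}(T)}\big).$$

Sum the $p$-th powers over the $O(h^{-d})$ elements. □

## 4. The Discrete Problem $(\mathbb P_h)$ and its Properties

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. Problem $(\mathbb P_h)$ minimizes the cost over $(q_h,u_h)\in V_h\times V_h$ subject to

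$$(\nabla u_h,\nabla\varphi_h)=(q_h,\varphi_h)\quad\forall\varphi_h\in V_h,\qquad u^-\le u_h\le u^+\ \text{ on }X_h .$$

In terms of the nodal values of $u_h$, this is a strictly convex quadratic program on a box. Its solution depends only on $b|_{X_h}$, and does so continuously.

We quote the following result from [16, Theorem 17 and Lemma 13]. It is used only in Section 8.1.

**Theorem 5.** *For $b\in\mathcal U_2$ and small $h$,*

$$\|\bar q_N-\bar q_h\|+\|\bar u_N-\bar u_h\|\le Ch^{2-d/2}(|\ln h|+1)^{7/2-d},$$

*with $C$ independent of $h$ and $N$.*

In [16] the constraint points lie in a fixed interior subdomain. This is no restriction here, since vertices close to $\partial\Omega$ are inactive in both problems. For $(\mathbb P^N)$ this is Lemma 3. For $(\mathbb P_h)$ it follows from $\|\bar q_h\|\le C$ and the standard estimate $\|\bar u_h-S\bar q_h\|_\infty\le Ch^{2-d/2}\|\bar q_h\|$.

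## 5. Auxiliary Results

For $0<r<1$, put $\kappa(r)=1/|\ln r|$ if $d=2$ and $\kappa(r)=r$ if $d=3$. For small $r$, this is the order of the harmonic capacity of a ball of radius $r$. As $h\to0$, the number $\varepsilon=\varepsilon_p(h)$ satisfies

$$\varepsilon^{2p}\simeq h^{2p-d}\kappa(\varepsilon),\qquad \varepsilon/h\to\infty.\tag{5.1}$$

The next inequality comes from the work of Mayboroda and Maz'ya on polyharmonic functions in arbitrary domains. The weight for $d=3$ is that of [13], and the weight for $d=2$ is a variant of the construction in [14]. We prove the form that we need.

**Lemma 6.** *For $0<\rho\le r_0/8$ there are functions $\eta_\rho\in H^2(B_{r_0})$, bounded uniformly in $L^2(B_{r_0})$ and in $C^2(\overline B_{r_0}\setminus B_{r_0/2})$, such that*

$$\rho^{-d}\int_{\rho<|x|<2\rho}\Big(|\nabla w|^2+\frac{w^2}{|x|^2}\Big)dx\le C\int_{B_{r_0}}\Delta w\,\Delta(\eta_\rho w)\,dx\tag{5.2}$$

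*for all $w\in H^2_0(B_{r_0})$ with $w(0)=0$.*

*Proof.* For $d=2,3$, the only elements of $H^{-2}$ supported at the origin are multiples of $\delta_0$. Hence $C_c^\infty(B_{r_0}\setminus\{0\})$ is dense among the functions considered. Both sides of (5.2) are continuous in $H^2$, so we may take $w$ in this dense class.

Write $r=|x|$, $t=\ln(r/\rho)$, and $\eta_\rho=r^{2-d}G(t)$. Expand $w=r\sum_jV_j(t)Y_j$ in orthonormal spherical harmonics. For a harmonic $Y$ of degree $k$, with eigenvalue $\Lambda=k(k+d-2)$, we have $\Delta^2(rVY)=r^{-3}(\mathcal LV)Y$, where

$$\mathcal L=(\partial_t+1-k)(\partial_t+k+d-1)(\partial_t-1-k)(\partial_t+k+d-3).$$

The integral on the right of (5.2) is therefore the sum over all modes of

$$\int GV\mathcal LV\,dt=\int\big(G\,V''^2+A_1V'^2+A_0V^2\big)dt.\tag{5.3}$$

The function $A_1$ and the measure $A_0$ result from integration by parts and are given below.

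For $d=3$ we have $\mathcal L=\partial_t^4+2\partial_t^3-(1+2\Lambda)\partial_t^2-2(1+\Lambda)\partial_t+\Lambda(\Lambda-2)$ and

$$
\begin{aligned}
A_1&=2(G'-G'')+G'+(1+2\Lambda)G,\\
A_0&=\tfrac12(G''''-2G'''-G''+2G')+\Lambda(G'-G'')+\Lambda(\Lambda-2)G.
\end{aligned}
$$

Take $G=3e^t-e^{2t}$ for $t\le0$ and $G=3-e^{-t}$ for $t\ge0$. Then $G\in C^2$, and $G$, $G'$, $G'-G''$ are positive. The first term of $A_0$ equals $3\delta_0$, and $\Lambda(\Lambda-2)\ge0$ since $\Lambda\in\{0,2,6,\dots\}$.

For $d=2$ we have $\mathcal L=\partial_t^4-2(1+\Lambda)\partial_t^2+(\Lambda-1)^2$ and

$$A_1=-2G''+2(1+\Lambda)G,\qquad A_0=(\tfrac12G''''-G'')-\Lambda G''+(\Lambda-1)^2G.$$

Take

$$G=1+\sqrt2\,\big(\ln(r_0/\rho)-\max\{t,0\}\big)-\tfrac12e^{-\sqrt2|t|}.$$

Then $G\ge1/2$ for $r\le r_0$, $G''=-e^{-\sqrt2|t|}$, and $\frac12G''''-G''=\sqrt2\,\delta_0$.

In both cases (5.3) is at least

$$V(0)^2+c\int_0^1(V'^2+\Lambda V^2)\,dt\ \ge\ c'\int_0^1\big(V'^2+(1+\Lambda)V^2\big)\,dt,$$

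and summation gives (5.2).

Near the origin, $\eta_\rho$ is a constant plus a multiple of $r$ if $d=3$, or of $r^{\sqrt2}$ if $d=2$. Thus $\eta_\rho\in H^2(B_{r_0})$. The uniform bounds follow from the explicit formulas. In particular, $0<\eta_\rho\le3/r$ for $d=3$ and $0<\eta_\rho\le1+\sqrt2\ln(r_0/r)$ for $d=2$. □

## 6. An Error Estimate between $(\mathbb P)$ and $(\mathbb P^N)$

### 6.1. The Dual Problem

We will pass from $\bar u$ to $\bar u_N$ by relaxing the bounds one element at a time. Each step is estimated with a sign-constrained dual problem modeled on that of [16, Section 6.1]. Instead of a bound on the dual multipliers, we use the following bound on the local energy of the dual state. Put $R_0=(r_0/8)^2$.

**Lemma 7.** *Let $B_{r_0}(z)\subset\Omega$ and $\|f\|\le1$. Suppose that $w\in H$ satisfies $w(z)=0$ and*

$$a(w,\eta w)=(f,\eta w)\qquad\forall\eta\in C^\infty(\overline\Omega).\tag{6.1}$$

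*For $0<R\le R_0$ there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $B_R(z)$, and $\|\chi w\|_a^2\le C\kappa(R)$.*

*Proof.* Let $z=0$. The choice $\eta=1$ gives $\|w\|_a\le1$. By density, (6.1) holds for all $\eta\in H^2(\Omega)$. With $\xi=\theta_{0,r_0}$ we obtain

$$\alpha\big(\Delta w,\Delta(\xi^2\eta_\rho w)\big)=(f-w,\xi^2\eta_\rho w)\le C .$$

The integrands $\Delta w\,\Delta(\xi^2\eta_\rho w)$ and $\Delta(\xi w)\Delta(\eta_\rho\xi w)$ agree on $B_{r_0/2}$. Outside this ball their integrals are bounded uniformly in $\rho$. Lemma 6, applied to $\xi w$, therefore yields

$$\int_{\rho<|x|<2\rho}\Big(|\nabla w|^2+\frac{w^2}{|x|^2}\Big)dx\le C\rho^d,\qquad0<\rho\le r_0/8.\tag{6.2}$$

Every cutoff function $\chi$ satisfies

$$(\Delta(\chi w))^2=\Delta w\,\Delta(\chi^2w)+(2\nabla\chi\cdot\nabla w+w\Delta\chi)^2-2|\nabla\chi|^2w\Delta w .$$

We integrate, use (6.1) for the first term, and integrate the last term by parts. This gives

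$$\|\chi w\|_a^2\le C|\operatorname{supp}\chi|^{1/2}+C\int_\Omega\big(|\nabla\chi|^2|\nabla w|^2+|D^2\chi|^2w^2\big)dx.$$

For $d=3$, take $\chi=\theta_{0,2R}$. By (6.2), the right-hand side is at most $CR$.

For $d=2$, take for $\chi$ a fixed smooth function of $\ln|x|/\ln R$, equal to one on $B_R$ and zero outside $B_{\sqrt R}$. Then $|\nabla\chi|+|x||D^2\chi|\le C/(|x||\ln R|)$. By (6.2), each of the $O(|\ln R|)$ dyadic annuli contributes at most $C|\ln R|^{-2}$. The right-hand side is thus at most $C\sqrt R+C/|\ln R|\le C\kappa(R)$. □

**Lemma 8.** *Let $T\in\mathcal T_h$ have distance at least $r_0$ from $\partial\Omega$. Let $b_i=(u_i^-,u_i^+)$, $i=0,1$, be pairs of functions, possibly discontinuous, with nonempty feasible sets. Assume that they agree outside $T$ and that*

$$0\le u_1^+-u_0^+\le\lambda,\qquad0\le u_0^--u_1^-\le\lambda .$$

*Then, for $h<R\le R_0$, the difference $v=u(b_1)-u(b_0)$ satisfies*

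$$\|v\|\le C\kappa(R)^{1/2}\big(\|v\|_a+\lambda R^{d/2-2}\big).$$

*Proof.* Write $u_i=u(b_i)$ and assume $v\ne0$. Let $\eta$ be smooth, with $0\le\eta\le1$ and $\eta=0$ on $T$. Then $u_0+\eta v\in\mathcal C(b_0)$ and $u_1-\eta v\in\mathcal C(b_1)$. Adding the two variational inequalities, and rescaling $\eta$, we get

$$a(v,\eta v)\le0\qquad\text{for all }0\le\eta\in C^\infty(\overline\Omega)\text{ with }\eta|_T=0.\tag{6.3}$$

There is a point $z\in T$ with $|v(z)|\le\lambda$. Otherwise $\min_Tv>\lambda$ or $\max_Tv<-\lambda$. In either case $u_0+sv\in\mathcal C(b_0)$ and $u_1-sv\in\mathcal C(b_1)$ for small $s>0$, which gives the contradiction $a(v,v)\le0$. Note that $T\subset B_R(z)$.

Put $f=v/\|v\|$. The dual problem is to minimize $\frac12\|w\|_a^2-(f,w)$ over the closed convex cone

$$\mathcal K=\big\{w\in H:\ w(z)=0,\ \ a(v,\eta w)\le0\ \text{ for all }0\le\eta\in C^\infty(\overline\Omega)\text{ with }\eta|_{B_R(z)}=0\big\}.$$

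Its solution $w$ satisfies $(f,y)\le a(w,y)$ for all $y\in\mathcal K$. For smooth $\eta$ and small $|s|$ we have $(1+s\eta)w\in\mathcal K$, so (6.1) holds. Let $\chi$ be given by Lemma 7.

By (6.3), the function $v-v(z)\theta_{z,R}$ belongs to $\mathcal K$. Hence

$$\|v\|=(f,v)\le a(w,v)+\lambda\big(|a(w,\theta_{z,R})|+\|\theta_{z,R}\|\big).$$

Since $w\in\mathcal K$, we have $a(v,(1-\chi)w)\le0$, and thus $a(w,v)\le\|\chi w\|_a\|v\|_a$. Moreover,

$$|a(w,\theta_{z,R})|=|a(\chi w,\theta_{z,R})|\le C\|\chi w\|_aR^{d/2-2},\qquad\|\theta_{z,R}\|\le CR^{d/2}.$$

Lemma 7 and $R^2\le C\kappa(R)^{1/2}$ complete the proof. □

### 6.2. The Upper Bound

**Theorem 9.** *Let $b\in\mathcal U_p$, $2\le p<\infty$. For small $h$,*

$$\|\bar u-\bar u_N\|\le C\varepsilon_p(h),\qquad\|\bar q-\bar q_N\|\le Ch^{1-d/(2p)} .$$

*The constant and the threshold for $h$ are locally uniform in $b$.*

*Proof.* For $\lambda\ge0$ define

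$$b_\lambda=\big(\min\{u^-,\bar u_N+\lambda\},\ \max\{u^+,\bar u_N-\lambda\}\big),\qquad y_\lambda=u(b_\lambda).$$

These bounds agree with $b$ on $X_h$, so $\mathcal C(b_\lambda)\subset\mathcal C(b,X_h)$. Put $s=\min\{1,\lambda/\tau\}$. Then $(1-s)\bar u_N+su_\tau\in\mathcal C(b_\lambda)$. This is clear for $s=1$. For $s<1$ the function is at most $(1-s)(\bar u_N-\lambda)+su^+$, and the lower bound is symmetric. By (2.1) and convexity,

$$\|y_\lambda-\bar u_N\|_a^2\le\Phi(y_\lambda)-\Phi(\bar u_N)\le C\lambda.\tag{6.4}$$

We have $y_\lambda=\bar u$ for $\lambda\ge\max_T\beta_T$. Since $\max_T\beta_T\le Ch^{2-d/p}$ by Lemma 4, the control estimate follows.

Now let $\varepsilon=\varepsilon_p(h)$ and $\lambda=2^k\varepsilon^2$ with an integer $k\ge0$. The pairs $b_{2\lambda}$ and $b_\lambda$ differ by at most $\lambda$, and only on the elements $T_1,\dots,T_K$ with $\beta_T>\lambda$. Lemma 4, (5.1), and $p\ge2$ give

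$$K\lambda\le Ch^{2p-d}\lambda^{1-p}\le C\,2^{-k}\varepsilon^2/\kappa(\varepsilon).\tag{6.5}$$

Let $b^{(j)}$ equal $b_\lambda$ on $T_1\cup\dots\cup T_j$ and $b_{2\lambda}$ elsewhere, and put $v_j=u(b^{(j)})-u(b^{(j-1)})$. The feasible sets increase with $j$. Therefore (2.1) telescopes, and (6.4) gives

$$\sum_{j=1}^K\|v_j\|_a^2\le\Phi(y_{2\lambda})-\Phi(y_\lambda)\le C\lambda .$$

Choose $R=\varepsilon^{(d-1)/2}$. For small $h$ we have $h<R\le R_0$ and $\kappa(R)\simeq\kappa(\varepsilon)$. Lemma 8, the Cauchy–Schwarz inequality, and (6.5) yield

$$
\begin{aligned}
\|y_\lambda-y_{2\lambda}\|&\le C\big(\kappa(\varepsilon)K\lambda\big)^{1/2}+CK\lambda\,\kappa(\varepsilon)^{1/2}R^{d/2-2}\\
&\le C2^{-k/2}\varepsilon+C2^{-k}\,\varepsilon^2\kappa(\varepsilon)^{-1/2}R^{d/2-2}.
\end{aligned}
$$

The factor $\varepsilon^2\kappa(\varepsilon)^{-1/2}R^{d/2-2}$ equals $\varepsilon$ for $d=3$, and $\varepsilon^{3/2}|\ln\varepsilon|^{1/2}\le\varepsilon$ for $d=2$. Summing over $k$ gives $\|\bar u-y_{\varepsilon^2}\|\le C\varepsilon$. Finally, $\|y_{\varepsilon^2}-\bar u_N\|\le C\varepsilon$ by (6.4). □

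## 7. A Matching Lower Bound

We construct two pairs of bounds that the discretization cannot distinguish. This principle is standard in information-based complexity [17]. The work lies in making the two optimal states differ by $\varepsilon_p(h)$.

Fix a constant $C_X$. We call a closed set $X\subset\overline\Omega$ *$h$-thin* if

$$|\{x\in\Omega:\operatorname{dist}(x,X)<\rho\}|\le C_X\,\rho/h\qquad\text{for }0<\rho\le h .$$

For suitable $C_X$, this holds for any set of $O(h^{-d})$ points, however distributed. It also holds for the union of the element boundaries of $\mathcal T_h$.

### 7.1. Moving the Multiplier

The first step creates a ball on which the upper bound is weakly active.

**Lemma 10.** *Let $b$ be admissible and smooth in $\Omega$, and suppose that $u=u(b)$ touches $u^+$. There are $\phi_*\in C^2_c(\Omega)$, with $\|\phi_*\|_{2,p}$ as small as desired, and an open ball $B\Subset\Omega$ such that $u=u(b+\phi_*)$ with unchanged multipliers, and*

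$$u=u^++\phi_*\ \text{ on }B,\qquad\mu^\pm(B)=0 .$$

*Proof.* Put $g=u^+-u\ge0$. For small $s>0$, choose $x_1$ at distance $s$ from the compact set $\{g=0\}$, and let $x_0$ be a nearest point of that set. The ball $B_s(x_1)$ meets neither active set.

By Lemma 3, $g-C|x|^2$ is concave on $B_{r_0}(x_0)$. Hence $g(x)+g(2x_0-x)\le C|x-x_0|^2$ there, and so $0\le g\le Cs^2$ on $B_s(x_1)$. On the latter ball, $\Delta^2g=\Delta^2u^+-(u^d-u)/\alpha$. The rescaled function $\tilde g(x)=s^{-2}g(x_1+sx)$ thus satisfies

$$\|\tilde g\|_{L^\infty(B_1)}\le C,\qquad\|\Delta^2\tilde g\|_{L^2(B_1)}\le Cs^{2-d/2}.$$

Interior regularity bounds $\tilde g$ in $H^4(B_{1/2})$, and hence in $C^2$.

The function $\phi_*=-\theta_{x_1,s/2}\,g$ therefore satisfies $\|\phi_*\|_{2,p}\le Cs^{d/p}$. It vanishes on both active sets, and $-g\le\phi_*\le0$. Theorem 1 gives the claim with $B=B_{s/4}(x_1)$. □

Write $b_*=b+\phi_*$, and denote its solution and multipliers by $u_*$ and $\mu_*^\pm$. We next add a small multiplier $m\sigma$ in $B$ and show that a dip $\psi$ of the bound attracts a comparable mass.

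**Lemma 11.** *Let $\sigma\in L^\infty(\Omega)$ be a probability density and $\sigma'$ a probability measure, both supported in $B$, with*

$$\|S\sigma\|_{0,p}\le C_0,\qquad|\langle\sigma-\sigma',v\rangle|\le E\|v\|_a\quad\forall v\in H,$$

*where $E>0$. Let $m>0$ and $\lambda=mE^2$. Let $0\le g\in W^{2,p}(\Omega)$ have compact support in $B$ and vanish on the supports of $\sigma$ and $\sigma'$. Let $\psi\in C_c^\infty(B)$ satisfy $0\le\psi\le\lambda$, with $\psi=\lambda$ on $\operatorname{supp}\sigma'$.*

*Suppose that $m$, $\|g\|_{2,p}$, and $\|\psi\|_{2,p}$ are below a threshold determined by $b_*$, $B$, and $C_0$. Then there is a compactly supported $\phi_0$ with $\|\phi_0\|_{2,p}\le\|g\|_{2,p}+Cm$ such that $v=u(b_*+\phi_0-\psi)-u(b_*+\phi_0)$ satisfies*

$$-a(v,\zeta)=\langle\nu-m\sigma,\zeta\rangle\qquad\forall\zeta\in C_c^\infty(B).\tag{7.1}$$

*Here $\nu\ge0$ is a measure with*

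$$M:=\nu(\operatorname{supp}\psi)\ge\tfrac34m,\qquad\langle\nu,g\rangle\le\lambda M.\tag{7.2}$$

*Proof.* Let $y\in H$ solve $a(y,\cdot)=(\sigma,\cdot)$. Then $\|y\|_a\le C$, and $-\alpha\Delta y=S(\sigma-y)$ is bounded in $L^p$. Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one near both active sets of $u_*$, and in particular on $B$. Interior regularity gives $\|\chi_0y\|_{2,p}\le C$. Put

$$\phi_0=g-m\chi_0y,\qquad u_0=u_*-my .$$

Then $u_0-\phi_0=u_*-g-m(1-\chi_0)y$. On $B$, the function $u_*$ keeps a positive distance from the lower bound of $b_*$. On $\operatorname{supp}(1-\chi_0)$ it keeps a positive distance from both bounds. Hence $u_0\in\mathcal C(b_*+\phi_0)$ for small $m$ and $g$, and on $B$ its gap to the upper bound equals $g$. By Theorem 1, $u_0=u(b_*+\phi_0)$, with multipliers $\mu_*^++m\sigma$ and $\mu_*^-$.

Let $\nu$ and $\nu^-$ be the upper and lower multipliers for $b_*+\phi_0-\psi$. Then

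$$a(v,\cdot)=\langle\mu_*^++m\sigma-\mu_*^--\nu+\nu^-,\cdot\,\rangle .\tag{7.3}$$

Since projections are nonexpansive, (2.2) gives $\|v+\psi\|_a\le\|\psi\|_a$. For small $\psi$ the lower bound therefore stays inactive on $B$. This proves (7.1).

Feasibility and complementarity imply:

- $v\le0$ on the supports of $\mu_*^+$ and $\nu^-$;
- $v\ge0$ on the support of $\mu_*^-$;
- $v\ge g-\psi$ on the support of $\nu$;
- $v\le-\lambda$ on the support of $\sigma'$.

Testing (7.3) with $v$ thus yields

$$\|v\|_a^2+\langle\nu,g\rangle\le m\langle\sigma,v\rangle+\lambda M\le-m\lambda+mE\|v\|_a+\lambda M .$$

Since $mE\|v\|_a\le\|v\|_a^2+m\lambda/4$, we obtain $\langle\nu,g\rangle+\frac34m\lambda\le\lambda M$. This gives (7.2). □

### 7.2. The Main Result

**Proposition 12.** *Let $b$ be admissible and smooth in $\Omega$, suppose that $u(b)$ touches one of the bounds, and let $r_*>0$. There are $c,h_0>0$ with the following property. For $h\le h_0$ and every $h$-thin set $X$, there are a compactly supported $\phi\in W^{2,p}(\Omega)$ and $\psi\in C_c^\infty(\Omega\setminus X)$ with*

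$$\|\phi\|_{2,p}+\|\psi\|_{2,p}\le r_*\tag{7.4}$$

*such that $0\le\psi\le\varepsilon_p(h)^2$ and*

$$\|u(b+\phi-\psi)-u(b+\phi)\|\ge c\,\varepsilon_p(h).\tag{7.5}$$

*If $d=2$ or $p<3$, there is also a pair $\phi,\psi$ in the same spaces satisfying (7.4) and*

$$\|u(b+\phi-\psi)-u(b+\phi)\|_a\ge c\,h^{1-d/(2p)}.\tag{7.6}$$

*Proof.* By symmetry, assume that $u^+$ is touched. Apply Lemma 10 with $\|\phi_*\|_{2,p}\le r_*/2$. Choose coordinates so that $B=B_{8r}(0)$, and let $\chi=\theta_{0,8r}$. We will take $\phi=\phi_*+\phi_0$, with $\phi_0$ from Lemma 11. The constants below may depend on $r$, but not on $h$ or $X$. Write $\varepsilon=\varepsilon_p(h)$.

*Step 1: the positions of the dips.* Put $n=\lceil\kappa(\varepsilon)^{-1/(d-1)}\rceil$ and $K=n^{d-1}$. Then $K\simeq1/\kappa(\varepsilon)$ and $n\varepsilon\to0$. Let $\rho=c_1h$, where $0<c_1\le1$ and $C_Xc_1\le|B_r|/2$. For $\xi\in B_r$ consider the points

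$$\xi+\tfrac rn(j,0)\in B_{3r},\qquad j\in\{1,\dots,n\}^{d-1}.$$

Each of them is closer than $\rho$ to $X$ only for $\xi$ in a set of measure at most $|B_r|/2$. Averaging over $\xi$, we find a position for which $L\ge K/2$ of the points have distance at least $\rho$ from $X$. Call these points $x_1,\dots,x_L$.

For $0\le s\le4\varepsilon$, let $\sigma_s$ be the uniform probability density on the union of the disjoint balls $B_\varepsilon(x_j-se_d)$. Put

$$\sigma=\sigma_{4\varepsilon},\qquad\sigma'=L^{-1}\sum_j\delta_{x_j}.$$

*Step 2: the potentials are bounded.* The Green's function of $\Omega$ is at most $Ck(|x-x'|)$, where $k(s)=1/s$ for $d=3$ and $k(s)=1+\ln(\operatorname{diam}\Omega/s)$ for $d=2$. The mean of $k(|x-\cdot|)$ over $B_\varepsilon(x')$ is at most $Ck(\max\{\varepsilon,|x-x'|\})$.

Given $x$, single out the nearest center. The distance from $x$ to any other center is at least half the distance between the two centers. Hence

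$$0\le S\sigma_s\le\frac CK\Big(k(\varepsilon)+\sum_{j\in\mathbb Z^{d-1},\ 0<|j|_\infty\le n}k\Big(\frac{r|j|}{2n}\Big)\Big)\le C,\tag{7.7}$$

because $k(\varepsilon)\le CK$ and the sum is $O(n^{d-1})$.

*Step 3: the distance between $\sigma$ and $\sigma'$.* By (7.7), $\|\sigma_s\|_{H^{-1}}^2\le C(\sigma_s,S\sigma_s)\le C$. For $v\in H$ it follows that

$$|(\sigma-\sigma_0,v)|\le\int_0^{4\varepsilon}|(\sigma_s,\chi\,\partial_dv)|\,ds\le C\varepsilon\|v\|_a .$$

The difference between the mean over a ball and the value at its center vanishes for affine functions. The Bramble–Hilbert lemma therefore gives

$$|\langle\sigma_0-\sigma',v\rangle|\le\frac{C\varepsilon^{2-d/2}}L\sum_j\|D^2v\|_{L^2(B_\varepsilon(x_j))}\le\frac{C\varepsilon^{2-d/2}}{\sqrt K}\|v\|_a\le C\varepsilon\|v\|_a .$$

Thus we can take $E=C_1\varepsilon$ in Lemma 11, so that $\lambda=mC_1^2\varepsilon^2$.

*Step 4: the perturbations.* Let $t(x)=(x-\xi)\cdot e_d+5\varepsilon$ and $t_-=\max\{-t,0\}$. For $\gamma>0$ define

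$$g=\gamma\chi\,t_-^2,\qquad\psi=\lambda\sum_{j=1}^L\theta_{x_j,\rho}.$$

Since $t\ge0$ on the supports of $\sigma$ and $\sigma'$, the function $g$ vanishes there. Moreover $\|g\|_{2,p}\le C\gamma$ and $\psi\in C_c^\infty(B\setminus X)$. By (5.1),

$$\|\psi\|_{2,p}^p\le CK\lambda^ph^{d-2p}\le Cm^p\frac{\varepsilon^{2p}}{\kappa(\varepsilon)h^{2p-d}}\le Cm^p .$$

We fix first $\gamma$ and then $m$, independently of $h$ and $X$, so small that Lemma 11 applies, (7.4) holds, and $mC_1^2\le\min\{1,4\gamma\}$. In particular, $0\le\psi\le\varepsilon^2$.

*Step 5: detecting the displacement.* Let $\zeta=\chi\,(t+\varepsilon)$. The inequality $t+\varepsilon\ge-t_-^2/(4\varepsilon)$ gives $\zeta\ge-g/(4\gamma\varepsilon)$ everywhere. Since $\rho\le\varepsilon$, we have $\zeta\ge5\varepsilon$ on $\operatorname{supp}\psi$. By (7.2),

$$\langle\nu,\zeta\rangle\ge5\varepsilon M-\frac{\lambda M}{4\gamma\varepsilon}\ge4\varepsilon M\ge3m\varepsilon .$$

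On the other hand, $(\sigma,\zeta)=2\varepsilon$. For the difference $v$ of the two states, (7.1) yields

$$m\varepsilon\le-a(v,\zeta)=-(v,\alpha\Delta^2\zeta+\zeta)\le C\|v\| .$$

This proves (7.5).

*Step 6: the estimate (7.6).* Let $d=2$ or $p<3$, and define $\ell$ by $\ell^{4-d}=h^{2-d/p}$. Then $\ell\to0$ and $\ell/h\to\infty$. Let $\sigma$ be uniform on the annulus $\ell<|x-x_1|<2\ell$, and take $\sigma'=\delta_{x_1}$, $g=0$, and $\psi=\lambda\theta_{x_1,\rho}$.

In this range of $p$, the kernel $k(|x|)$ is locally in $L^p$, so $\|S\sigma\|_{0,p}\le C$. The Bramble–Hilbert lemma allows $E=C\ell^{2-d/2}$. Hence $\lambda=Cmh^{2-d/p}$ and $\|\psi\|_{2,p}\le Cm$. Fix $m$ small and test (7.1) with $\theta_{x_1,\ell}$. This gives $\frac34m\le C\ell^{d/2-2}\|v\|_a$, which is (7.6). □

A category argument turns these $h$-dependent examples into fixed data. For sharpness results of this kind for linear Galerkin methods, see [10].

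**Theorem 13.** *Let $2\le p<\infty$, let $h_n\in(0,1)$ tend to zero, and let the sets $X_n$ be $h_n$-thin with a common constant. Let $U_n:\mathcal U_p\to L^2(\Omega)$ be maps such that $U_n(b)$ depends only on $b|_{X_n}$.*

*(a) For every nonempty open set $\mathcal O\subset\mathcal U_p^*$ there is $c>0$ such that, for all large $n$,*

$$\sup_{b\in\mathcal O}\|u(b)-U_n(b)\|\ge c\,\varepsilon_p(h_n).$$

*(b) If the maps $U_n$ are continuous and $0<\omega_n\to0$, then*

$$\limsup_{n\to\infty}\frac{\|u(b)-U_n(b)\|}{\omega_n\,\varepsilon_p(h_n)}=\infty$$

*for all $b$ in a dense $G_\delta$ subset of $\mathcal U_p^*$.*

*If $d=2$ or $p<3$, both statements also hold with the control $-\Delta u(b)$ in place of $u(b)$ and $h_n^{1-d/(2p)}$ in place of $\varepsilon_p(h_n)$.*

*Proof.* The set $\mathcal O$ contains a smooth pair $b$. Its state touches a bound, since the multipliers do not both vanish. Apply Proposition 12 with $r_*$ so small that $b+\phi$ and $b+\phi-\psi$ lie in $\mathcal O$. These pairs agree on $X_n$, so $U_n$ takes the same value at both. The triangle inequality and (7.5) prove (a).

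For (b), consider the sets

$$F_l=\{b\in\mathcal U_p^*:\ \|u(b)-U_n(b)\|\le l\,\omega_n\varepsilon_p(h_n)\text{ for all }n\ge l\},\qquad l\in\mathbb N .$$

They are relatively closed by Lemma 2 and have empty interior by (a). Since $\mathcal U_p^*$ is open in a Banach space, Baire's theorem proves (b). For the control, use (7.6) and $\|\Delta v\|\simeq\|v\|_a$. □

**Remark 14.** The choice of $K\simeq1/\kappa(\varepsilon)$ balls of radius $\varepsilon$ is the critical capacity scaling known from perforated domains [7]. It explains why the same relation (5.1) governs both the upper and the lower bound.

## 8. Implications of Theorems 9 and 13

### 8.1. Nonvanishing Multipliers

**Theorem 15.** *Let $2\le p<\infty$, and let $\mathcal O$ be a sufficiently small open neighborhood of a pair in $\mathcal U_p^*$. On quasi-uniform meshes, as $h\to0$,*

$$
\begin{aligned}
\sup_{b\in\mathcal O}\|\bar u-\bar u_N\|&\simeq\varepsilon_p(h),\\
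\sup_{b\in\mathcal O}\|\bar u-\bar u_h\|&\simeq\varepsilon_p(h)&&\text{if }d=2\text{ or }p<5/2,\\
\sup_{b\in\mathcal O}\|\bar q-\bar q_h\|&\simeq h^{1-d/(2p)}&&\text{if }d=2\text{ or }p<3 .
\end{aligned}
$$

*The lower bound in the second line holds for all $2\le p<\infty$.*

*Proof.* The lower bounds follow from Theorem 13(a), applied to the vertex sets. The upper bounds follow from Theorems 5 and 9. Under the stated restrictions on $p$, the bound of Theorem 5 is of higher order than the respective bound of Theorem 9. □

For $p=2$ this proves the table in the introduction. It also covers the variational discretization [11], which coincides with $(\mathbb P_h)$ here.

Theorem 13(b) applies as well, since $\bar u_h$ and $\bar q_h$ depend continuously on $b$. Take $\omega_n=1/|\ln h_n|$. Along any given sequence of quasi-uniform meshes, a generic pair in $\mathcal U_2^*$ then admits no state estimate of order greater than $1/d$ and no control estimate of order greater than $1-d/4$.

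The order $4-d$ of [16, Theorem 21] holds on $\mathcal U_2\setminus\mathcal U_2^*$. That theorem can therefore be extended at most to a meagre subset of the remaining bounds, whatever is proved about the dual constant in [16, Theorem 19].

### 8.2. Constant Bounds and a Source Term

The loss also occurs when the bounds are represented exactly and the data are integrated exactly. Fix constants $u^-<0<u^+$. Replace $q$ by $q+f$ in the continuous state equation and $q_h$ by $q_h+f$ in the discrete one. Let $\mathcal F_p^*$ be the open set of all $f\in L^p(\Omega)$ for which the unconstrained optimal state is infeasible.

**Theorem 16.** *Let $2\le p<\infty$, and consider quasi-uniform meshes with $h_n\to0$. For every nonempty open $\mathcal O\subset\mathcal F_p^*$ there is $c>0$ such that*

$$\sup_{f\in\mathcal O}\|\bar u-\bar u_{h_n}\|\ge c\,\varepsilon_p(h_n)\qquad\text{for large }n.$$

*If $0<\omega_n\to0$, the estimate $\|\bar u-\bar u_{h_n}\|=O(\omega_n\varepsilon_p(h_n))$ fails on a dense $G_\delta$ subset of $\mathcal F_p^*$.*

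*Proof.* The optimal state is $P_b\hat u_f$, where

$$a(\hat u_f,v)=(u^d,v)-\alpha(f,\Delta v)\qquad\forall v\in H.$$

Choose $f_*\in\mathcal O\cap C_c^\infty(\Omega)$. Then $\hat u_{f_*}$ is the unconstrained optimal state of $(\mathbb P)$ for the desired state $u^d-\alpha\Delta f_*$. Apply Proposition 12 to that problem, with $X$ the union of the element boundaries, and put

$$f_0=f_*+\Delta\phi-\alpha^{-1}S\phi,\qquad f_1=f_0-\Delta\psi .$$

For small $r_*$, both functions lie in $\mathcal O$. The function $\psi$ is supported in the interiors of elements, so $(\Delta\psi,\varphi_h)=0$ for all $\varphi_h\in V_h$. Hence $f_0$ and $f_1$ give the same discrete problem.

The definition of $\hat u_f$ yields

$$\hat u_{f_0}=\hat u_{f_*}-\phi,\qquad\|\hat u_{f_1}-(\hat u_{f_*}-\phi+\psi)\|_a\le\|\psi\| .$$

By (2.2), (7.5), and $0\le\psi\le\varepsilon_p(h)^2$, we obtain for small $h$

$$\|P_b\hat u_{f_1}-P_b\hat u_{f_0}\|\ge c\,\varepsilon_p(h)-2\|\psi\|\ge\tfrac c2\,\varepsilon_p(h).$$

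This proves the first claim. The exact and discrete states depend continuously on $f$, so the second claim follows as in Theorem 13(b). □
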